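\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}

\title{A Counting Proof of Compute-Optimal Size Scaling in Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that a growing compute budget is best spent by enlarging a language model and its dataset at the same rate (the \emph{Chinchilla rule}). Nayak and Varshney derived this rule for a learner that peels a random concept-text graph, using the threshold theory of low-density parity check (LDPC) codes. We prove their theorem from two observations: a text teaches at most one concept, and a concept that appears alone in a text is always learnt. The proof takes a few lines, quotes no outside result, and gives explicit bounds at finite budgets. By a separate argument, we also show that the optimal number of tokens per parameter converges, and we identify its limit.
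\end{abstract}

\section{Introduction}

Training a language model with $N$ parameters on $D$ tokens costs about $6ND$ floating point operations, so a compute budget $C$ forces a tradeoff between the two sizes \cite{kaplan}. Hoffmann et al.\ \cite{hoffmann} found empirically that the best $N$ and $D$ both grow roughly as $\sqrt{C}$. Nayak and Varshney \cite[Proposition~1]{nv} turned this \emph{compute-optimal scaling rule} into a theorem about an abstract learner. Their setting combines the skill-text graphs of Arora and Goyal \cite{arora}, the skill quanta of Michaud et al.\ \cite{michaud}, and the peeling learner of Liao et al.\ \cite{liao}.

The proof in \cite{nv} goes through coding theory \cite{ru}. It embeds the concept-text graph in a larger Tanner graph, so that unlearnt concepts become residual erasures. The matching condition for decoding thresholds is used to exclude allocations with too little data. The fixed-point characterization of the threshold, followed by a perturbation argument, is used to exclude allocations with too much. Later papers extend the framework to inference \cite{ellis} and to heavy-tailed concept frequencies \cite{chem}, but we know of no simpler proof of the theorem. Jeon and Van Roy \cite{jeon} obtain square-root scaling up to logarithmic factors, though in a different model and for an upper bound on the loss.

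Our starting point is that the exponents of an optimal allocation can be found without determining how peeling ends. It suffices to have an upper bound for every allocation and a lower bound of the same order for one allocation. The ingredients are familiar. That performance is limited by the scarcer of two resources is the bottleneck idea of \cite{maloney,zou}; in particular, Zou et al.\ \cite{zou} obtain compute-optimal exponents by balancing bottlenecks in a Zipfian model. Our lower bound is the standard count of symbols recovered from degree-one outputs of a rateless code \cite{luby,sanghavi}, and is a finite-size form of the first step of density evolution in \cite{liao}. What we add is the observation that these elementary counts already prove the whole theorem.

This paper makes two contributions.
\begin{enumerate}[noitemsep]
\item We give a short, self-contained proof of the scaling rule of \cite{nv} (Proposition~\ref{prop:main}). It treats the exact objective, every maximizer, and every positive mean text degree.
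\item We strengthen the conclusion from boundedness of the optimal ratio $D/N$ to convergence (Proposition~\ref{prop:limit}). The appendices serve only this second result.
\end{enumerate}

The short proof also locates the source of the rule. Equal scaling does not depend on a decoding threshold, and it holds even for a learner that stops after one round.

\section{Concept-text framework}
\label{sec:framework}

We recall the part of the framework of \cite{nv} that concerns size scaling. The skill hierarchy, which is used there to study emergence and plateaus, does not enter the theorem.

\subsection{Notation}

Fix constants $\varsigma,\tau,d>0$. A model with $N=\varsigma R$ parameters has a set $\mc R$ of $R$ concepts available to learn, and a dataset with $D=\tau T$ tokens consists of $T$ texts. Here $R$ and $T$ are positive integers. The budget constraint $6ND\le C$ then reads
\[
RT\le C', \qquad\text{where } C'=\frac{C}{6\varsigma\tau}.
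\]
Each text is joined to each concept independently with probability $p=d/R$.\footnote{The mean text degree $d$ is written $d_t$ in \cite{nv}. For $R<d$ we set $p=1$; any other convention would do.} Text degrees are thus $\mathrm{Binomial}(R,p)$ and concept degrees are $\mathrm{Binomial}(T,p)$. Section~\ref{sec:other} covers the ensemble in which the degrees are prescribed instead.

\subsection{Learning concepts by peeling}
\label{sec:peeling}

At the start, no concept is learnt. As long as some text has exactly one unlearnt neighbor, the learner picks such a text and learns that neighbor. We say that the text \emph{teaches} the concept. Let $R_+$ be the number of concepts learnt when the process stops.

The order of the choices is immaterial. Call a set of concepts \emph{closed} if no text has exactly one neighbor outside it. The final learnt set is closed, and by induction on the steps it lies inside every closed set. It is therefore the smallest closed set. In particular, adding texts cannot decrease $R_+$.

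\subsection{Defining equal scaling}

In \cite{nv}, model size and dataset size are said to scale equally when the optimal allocation has neither $T/R\to0$ nor $R/T\to0$ as $C\to\infty$. We use a uniform version of this definition: for all large $C$ and all optimal allocations, $R/\sqrt{C}$ and $T/\sqrt{C}$ lie between two positive constants. This excludes both degenerate behaviors, even along subsequences. One can ask further whether $T/R$ has a limit. Excluding the two degenerate behaviors does not settle that question, and we take it up in Section~\ref{sec:limit}.

\section{Explaining the Chinchilla rule}

We first prove the rule, then note how little of the framework the proof uses, and finally identify the limiting ratio.

\subsection{Compute-optimal scaling rule}

Write $F(R,T)=\mathbb E[R_+]$. As in \cite{nv}, an allocation is \emph{compute-optimal} if it solves
\begin{equation}
\label{eq:opt}
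\underset{R,T}{\text{maximize}}\ \ F(R,T)\qquad\text{s.t. } RT\le C'.
\end{equation}
For $C'\ge1$ the feasible set is finite and nonempty, so a maximizer exists. We will see that the balanced allocation $R=T$ learns on the order of $\sqrt{C'}$ concepts. To do as well, a maximizer needs at least that many concepts and at least that many texts.

\begin{proposition}
\label{prop:main}
\textbf{Compute-optimal scaling rule}: Let $\kappa=\frac12\bigl(1-\exp(-d\,4^{-d})\bigr)>0$. If $C'\ge(2d+1)^2$, then every maximizer $(R^*,T^*)$ of \eqref{eq:opt} satisfies
\[
\kappa\sqrt{C'}\ \le\ R^*,\,T^*\ \le\ \kappa^{-1}\sqrt{C'}.
\]
Hence $N^*=\varsigma R^*$ and $D^*=\tau T^*$ are both $\Theta(\sqrt C)$, and $\kappa^2\le T^*/R^*\le\kappa^{-2}$.
\end{proposition}

\begin{proof}
We bound $F$ from above everywhere and from below at one point.
\begin{enumerate}[label=(\alph*)]
\item \emph{A text teaches at most one concept}, since afterwards it has no unlearnt neighbor. There are also only $R$ concepts, so
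\[
F(R,T)\le\min\{R,T\}.
\]

\item \emph{A concept that is the only neighbor of some text is learnt}, since otherwise the process would not have stopped. Take the feasible allocation $R=T=n=\lfloor\sqrt{C'}\rfloor$. Then $n\ge\sqrt{C'}/2$ and $p=d/n\le1/2$. By convexity, $4^{-x}\le1-x$ on $[0,1/2]$. A given concept is therefore the only neighbor of a given text with probability
\[
q=p(1-p)^{n-1}\ge d\,4^{-d}/n.
\]
The $n$ texts are independent, so summing over concepts gives
\[
F(n,n)\ge n\bigl(1-(1-q)^n\bigr)\ge n\bigl(1-e^{-nq}\bigr)\ge2\kappa n\ge\kappa\sqrt{C'}.
\]
\end{enumerate}
By (a), optimality, and (b),
\begin{equation}
\label{eq:chain}
\min\{R^*,T^*\}\ \ge\ F(R^*,T^*)\ \ge\ F(n,n)\ \ge\ \kappa\sqrt{C'}.
\end{equation}
Since $R^*T^*\le C'$, it follows that $\max\{R^*,T^*\}\le\kappa^{-1}\sqrt{C'}$.
\end{proof}

\subsection{Other ensembles and learners}
\label{sec:other}

Up to constants, \eqref{eq:chain} needs only $F(R,T)=O(\min\{R,T\})$ and $F(n,n)=\Omega(n)$. We give two other settings in which both bounds hold.

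First, LDPC ensembles are usually defined by prescribing the degrees and matching half-edges uniformly at random. Part (a) holds for every graph. For (b), the binomial degree profile at $R=T=n$ has $(d+o(1))n$ edges, $(de^{-d}+o(1))n$ texts of degree one, and $(1-e^{-d}+o(1))n$ concepts of positive degree. Fix one half-edge at each such concept. It is matched to a text of degree one with probability $e^{-d}+o(1)$. Hence $F(n,n)\ge\bigl(e^{-d}(1-e^{-d})-o(1)\bigr)n$, and equal scaling holds for this ensemble too.

Second, return to independent edges and consider any learner that learns every concept appearing alone in a text and no concept absent from all texts. Part (b) is unchanged. The number of concepts learnt is at most the number of edges, so (a) becomes $F(R,T)\le\min\{R,dT\}$, and equal scaling follows again. This includes the learner that stops after one round, as well as the learner of \cite{liao} that can acquire two new items from one text.

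\subsection{Scaling of tokens per parameter}
\label{sec:limit}

Later rounds of peeling do not affect the exponent $1/2$, but they do affect the constant in front. For the framework of Section~\ref{sec:framework} and $0\le z<1$, define
\begin{equation}
\label{eq:b}
b(z)=\frac{e^{d(1-z)}}{d}\ln\frac1{1-z},\qquad B(z)=\max_{0\le y\le z}b(y).
\end{equation}
Asymptotically, $B(z)$ is the number of texts per concept needed to learn a fraction $z$ of the concepts (see Appendix~\ref{app:fraction}).

\begin{proposition}
\label{prop:limit}
\textbf{Limiting ratio}: The function $h(z)=z^2/B(z)$ has a unique maximizer $z_0$ in $(0,1)$. Let $\beta_0=B(z_0)$. As $C\to\infty$, any choice of maximizers of \eqref{eq:opt} satisfies
\[
R^*\sim\sqrt{C'/\beta_0},\qquad T^*\sim\sqrt{\beta_0C'},\qquad \frac{D^*}{N^*}\to\frac{\tau}{\varsigma}\,\beta_0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ratio}. As a numerical illustration, take the values $d=6$, $\varsigma=2\times10^5$, and $\tau=8\times10^5$ chosen in \cite[Figure~3]{nv}. Then $\beta_0\approx4.53$, which corresponds to about $18$ tokens per parameter.

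\section{Conclusion}

In the concept-text framework, the Chinchilla rule follows from comparing an optimal allocation with the balanced one. The number of concepts learnt never exceeds the smaller side of the graph, and texts of degree one already bring a balanced graph within a constant factor of that bound. A finer analysis is needed only for the limiting number of tokens per parameter.

The argument also shows where to look for other exponents. One of the two bounds must fail. For example, the lower bound can fail if texts with a single concept become rare as the model grows, or if concept frequencies are very uneven, cf.\ \cite{chem}. It would be interesting to know whether equally short counts determine the optimal exponents in those settings.

\appendix

\section{Calculation of the fraction of concepts learnt}
\label{app:fraction}

The next lemma is a form of the limit theorem of Darling and Norris \cite{dn}, and it agrees with the density evolution equations of \cite{liao}. We include a proof to keep the paper self-contained. It uses a binomial recursion like that of Maneva and Shokrollahi \cite{ms}, together with the independent-threshold construction of Sellke and Scalia-Tomba, as applied in \cite{jltv}.

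\begin{lemma}
\label{lem:fraction}
Let $R\to\infty$ with $T/R\to\beta\in(0,\infty)$, and fix $z\in(0,1)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\beta>B(z)$, then $\Pr\{R_+\ge zR\}\to1$.
\item If $\beta<B(z)$, then $\Pr\{R_+\le zR\}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R>d$, and suppose first that the number of texts is Poisson with mean $\beta R$. For $J\subseteq\mc R$, let $X_J$ count the texts whose neighborhood is exactly $J$. The $X_J$ are independent Poisson variables with means $\beta R\,p^{|J|}(1-p)^{R-|J|}$. For a set $S$ of $k$ concepts and $r\notin S$, the sum $\sum_{J\subseteq S}X_{J\cup\{r\}}$ therefore has mean
\[
m_k=\beta R\,p(1-p)^{R-k-1}=\beta d\,(1-d/R)^{R-k-1}.
\]
Define $m_k$ by this formula for $0\le k\le R$, and put $m_{-1}=0$.

Order the concepts and run peeling from $S_0=\emptyset$. Given the set $S_k$ of the first $k$ concepts learnt, let
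\[
A_k=S_k\cup\{r\notin S_k:\ X_{J\cup\{r\}}>0\text{ for some }J\subseteq S_k\}.
\]
If $A_k=S_k$, stop. Otherwise, form $S_{k+1}$ by adding the least element of $A_k\setminus S_k$. Thus $R_+=\min\{k:|A_k|\le k\}$. With $A_{-1}=\emptyset$, we also have $S_k\subseteq A_{k-1}\subseteq A_k$.

To find $A_0$, inspect the variables $X_{\{r\}}$. To find $A_k$ for $k\ge1$, it suffices to inspect, for each $r\notin A_{k-1}$, the variables $X_{J\cup\{r\}}$ with $J\subseteq S_k$ and $J\not\subseteq S_{k-1}$. Different $r$ use different variables, because $r$ is the only element of $J\cup\{r\}$ outside $S_k$. None of these variables was inspected earlier, because $J\cup\{r\}$ has two elements outside $S_{k-1}$, whereas every earlier index set has at most one. Conditionally on the past, each $r\notin A_{k-1}$ therefore stays outside $A_k$ independently with probability $e^{-(m_k-m_{k-1})}$.

Let $\xi_1,\dots,\xi_R$ be independent exponential variables of mean one, and put $Y_k=|\{i:\xi_i\le m_k\}|$. By memorylessness, $(Y_k)$ has the same initial law and transition probabilities as $(|A_k|)$ until the latter stops. Hence $R_+$ has the same law as
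\[
K=\min\{k:Y_k\le k\}.
\]
Uniformly in $0\le k\le R$, we have $m_k=\beta d\,e^{-d(1-k/R)}+o(1)$. The empirical distribution function of the $\xi_i$ converges uniformly to $1-e^{-x}$ on $[0,\infty)$ (the Glivenko--Cantelli theorem). So, in probability,
\[
\max_{0\le k\le R}\bigl|Y_k/R-\phi(k/R)\bigr|\to0,
\qquad\text{where }\phi(y)=1-\exp\bigl(-\beta d\,e^{-d(1-y)}\bigr).
\]
By \eqref{eq:b}, $\phi(y)-y$ has the same sign as $\beta-b(y)$ for $0\le y<1$. In case (i), $\phi(y)-y$ has a positive minimum on $[0,z]$. With probability tending to one, $Y_k>k$ for all $k\le zR$, and so $K>zR$. In case (ii), $\phi(y)<y$ for some $y\le z$. With probability tending to one, $Y_k<k$ at $k=\lfloor yR\rfloor$, and so $K\le zR$.

It remains to treat a fixed number $T$ of texts. Choose $\beta'$ strictly between $\beta$ and $B(z)$. Take an infinite sequence of independent texts and an independent Poisson variable $M$ with mean $\beta'R$. The conclusion has just been proved for the first $M$ texts. With probability tending to one, $M\le T$ in case (i) and $M\ge T$ in case (ii). Since adding texts cannot decrease $R_+$ (Section~\ref{sec:peeling}), the conclusion also holds for the first $T$ texts.
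\end{proof}

\section{Calculation of the limiting ratio}
\label{app:ratio}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We first show that $z_0$ is well defined, and then pass to the limit in \eqref{eq:opt}.
\begin{enumerate}[label=(\alph*)]
\item The function $h$ is positive and continuous on $(0,1)$. It tends to zero at both ends, because $B(z)\ge b(z)\ge z/d$ and $b(z)\to\infty$ as $z\to1$. So it attains a maximum $H>0$. Near any point where $b<B$, the running maximum $B$ is constant and $h$ is strictly increasing. Hence $b=B$ at every maximizer of $h$.

Put $g(z)=z^2/b(z)$, so that
\[
\ln g(z)=\ln d-d(1-z)+\ln z-\ln\int_0^1\frac{\mathrm ds}{1-sz}.
\]
The integrand is log-convex in $z$, and by H\"older's inequality so is the integral. Since $\ln z$ is strictly concave, $\ln g$ is strictly concave.

Suppose that $z_1<z_2$ both maximize $h$. Then $g(z_1)=g(z_2)=H$, so $g>H\ge h$ on $(z_1,z_2)$. Thus $b<B$ on that interval, and $B$ is locally constant there. By continuity $B(z_1)=B(z_2)$, which gives the contradiction $h(z_2)>h(z_1)$.

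\item Write $F^*=F(R^*,T^*)$. For $\beta>\beta_0$, the allocation $R=\lfloor\sqrt{C'/\beta}\rfloor$, $T=\lfloor\sqrt{\beta C'}\rfloor$ is feasible for large $C$. Lemma~\ref{lem:fraction}(i) then gives $\liminf F^*/\sqrt{C'}\ge z_0/\sqrt\beta$. Letting $\beta\downarrow\beta_0$ yields
\begin{equation}
\label{eq:liminf}
\liminf_{C\to\infty}F^*/\sqrt{C'}\ge\sqrt H.
\end{equation}
By Proposition~\ref{prop:main}, every sequence of budgets tending to infinity has a subsequence along which
\[
R^*/\sqrt{C'}\to x\in(0,\infty),\qquad T^*/R^*\to\beta\in(0,\infty),\qquad F^*/R^*\to z\in[0,1].
\]
The budget gives $x^2\beta\le1$. Inequality \eqref{eq:liminf} gives $xz\ge\sqrt H$, so $z>0$. For each $y\in(0,z)$ we have $\beta\ge B(y)$, since otherwise Lemma~\ref{lem:fraction}(ii) and $R_+\le R$ would force $z\le y$. As $B$ is continuous and tends to infinity at $1$, it follows that $z<1$ and $\beta\ge B(z)$. Therefore
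\[
H\le x^2z^2\le\frac{z^2}{\beta}\le\frac{z^2}{B(z)}\le H.
\]
Equality holds throughout, so $z=z_0$, $\beta=\beta_0$, and $x=\beta_0^{-1/2}$. These limits do not depend on the subsequence, which proves the proposition.\qedhere
\end{enumerate}
\end{proof}

\end{document}
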